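# Belief Functions on Ordered Frames: Node Elimination, Total Nonnegativity and a New Generalized Bayesian Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smets' disjunctive rule of combination (DRC) and generalized Bayesian theorem (GBT) can change their answers when an unobserved node is inserted into an edge of a network. We determine the rules that are free of this defect, for conditional beliefs that are probability functions on finite linearly ordered frames. Consider any class of models that is closed under chaining and contains the elementary order-preserving models. Such a rule exists on the class if and only if every model in it is totally nonnegative, up to reversal of the outcomes. The rule is then unique. Its disjunctive rule is a Pfaffian, and the plausibility induced by an interval observation is twice the area of a convex polygon.

The resulting posterior belief extends to totally nonnegative families with a continuous parameter, such as the binomial, Poisson and normal location families. Combined with a prior probability, it gives Bayes' posterior. Without any prior, the probability that some true hypothesis receives plausibility at most $\alpha\le 1/3$ is at most $2\alpha+O(\alpha^3)$, uniformly over these families. The factor 2 cannot be lowered by any method compatible with Bayes' theorem.

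KEYWORDS: ***belief functions, generalized Bayesian theorem, disjunctive rule of combination, total positivity, calibration.***

## 1. INTRODUCTION

This paper addresses the question of whether a statistical model can, by itself, determine a belief function on its hypotheses.

Suppose Θ is a set of diseases, $X$ is a set of symptoms, and the probability of each symptom is known for each disease. We want the belief on $X$ given a set of diseases, and the belief on Θ given a set of symptoms. Both follow from a joint belief function on $\Theta\times X$, but many joint belief functions have the given conditionals. Smets [1] selected one by requiring a generalized likelihood principle and a property of independent observations, his Requirement R1. His DRC and GBT are the two families of conditionals of that joint belief function.

Smets also described a case in which his solution should not be used. If the hypotheses are the numbers of white balls in an urn, the conditional beliefs are linked by an order, which the DRC disregards. Given "six or seven white balls out of ten," it assigns belief $.42$ to drawing a white ball. He asked that such links be built into the model, but did not say how. The same difficulty arises for graded diseases and for numerical parameters.

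We obtain a solution for ordered frames and probabilistic conditionals from a requirement about networks.

### 1.1. Intermediate Nodes in Directed Networks

Suppose a symptom has probability $1/2$ under each of two diseases. Given their disjunction, the DRC assigns belief $1/4$ to the symptom. Now record that both diseases act through one physiological state, which produces the symptom with probability $1/2$. No probability of the symptom has changed and nothing has been observed. Yet propagation through the new node gives belief $1/2$.

In a Bayesian network, an unobserved node inside a chain can be summed out without changing any conclusion. We require the same of belief networks. Any rule that depends only on the conditional probabilities must meet this requirement if its answers are not to depend on how finely the network is drawn.

We assume that the rule applies to a class of models that is closed under chaining and contains the elementary order-preserving models. The requirement then determines both the rule and its scope. All minors of each matrix of conditional probabilities must be nonnegative, possibly after reversal of the outcomes, and exactly one joint belief function is admissible. We assume no likelihood principle, no continuity, and no monotonicity of the joint belief function.

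For the nonreversed orientation, the result is easy to state. After the observation $\xi=x$, the unnormalized commonality of an interval $[a,b]$ of hypotheses is

$$q([a,b]\mid x)=P_a(\xi\ge x)\,P_b(\xi\le x)-P_a(\xi> x)\,P_b(\xi< x). \tag{1.1}$$

Although the requirement says nothing about error rates, the normalized form of this belief function satisfies frequency guarantees at every sample size.

### 1.2. Content

Section 2 gives the background and constructs the ordered joint belief function. Section 3 states the characterization and the new forms of the GBT and the DRC. Section 4 derives them from chains of Smets' own rule. Section 5 treats continuous parameters, calibration, and the conflict with Requirement R1. Section 6 discusses propagation and the need for a linear order. Section 7 gives examples and section 8 concludes. The longer proofs are in the appendix.

### 1.3. Historical Notes

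Dempster [2] built joint belief functions from auxiliary variables. Shafer [3] argued that the model alone does not determine the choice. The survey by Cuzzolin [4] still lists this indeterminacy as a basic objection to that approach. Walley [5] characterized the likelihood-based rules compatible with Dempster's rule. The consonant belief function built from the likelihood (Shafer [6], Denœux [7]) and the inferential models of Martin and Liu [8] are not defined by conditioning a joint belief function. Our calibration criterion is that of [8] and of Balch, Martin and Ferson [9]. Networks of conditional belief functions were developed further by Xu and Smets [10].

Several of our tools come from the theory of coalescing particles. The use of minors goes back to Karlin and McGregor [11]. Determinant formulas for coalescing systems are due to Warren [12] and, in a general planar setting, to Śniady and Urbán [13]. Equation (1.1) is their formula for two particles. Pfaffian formulas for empty intervals appear in [14–16], and Theorem 3 is the version needed here. The existence of our joint belief function follows from these ideas and Cryer's factorization theorem [17]. The obstruction in Theorem 7 adapts an idea of Plotkin reported in [20].

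The main new result is the converse: node elimination forces this joint belief function and excludes every other model. The area formula, the extremal property in Theorem 4 and the calibration theorem also appear to be new.

## 2. BELIEF FUNCTIONS

### 2.1. Background

A basic belief assignment $m$ on a finite frame is a probability distribution on its subsets, the empty set included. As usual,

$$\mathrm{bel}(A)=\sum_{\emptyset\ne C\subseteq A}m(C),\qquad \mathrm{pl}(A)=\sum_{C\cap A\neq\emptyset}m(C),\qquad q(A)=\sum_{C\supseteq A}m(C).$$

Conditioning is unnormalized. We write Pl for a plausibility function divided by its value on the whole frame.

Unless stated otherwise, frames are finite, nonempty and linearly ordered. We identify them with sets $\Theta=\{1,\dots,n\}$ and $X=\{1,\dots,N\}$.

### 2.2. Models and Joint Belief Functions

A **model** from Θ to $X$ is a stochastic matrix $P$, whose row $p_i$ is the probability function on $X$ given $i\in\Theta$. A **joint** for $P$ is a belief function on $\Theta\times X$ whose conditional given $i$ is $p_i$, for every $i$.

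These conditionals put mass only on singletons, so every focal set of a joint is the graph of a map. A joint is therefore the law of a random map $F:\Theta\to X$ with $\Pr(F(i)=j)=P_{ij}$. Writing $M_f$ for the 0–1 matrix of a map $f$, we have $\mathbb E M_F=P$. For $A\subseteq\Theta$ and $B\subseteq X$,

$$m_X(B\mid A)=\Pr(F(A)=B),\qquad m_\Theta(A\mid B)=\Pr(F^{-1}(B)=A),$$

$$\mathrm{pl}_X(B\mid A)=\mathrm{pl}_\Theta(A\mid B)=\Pr(F(A)\cap B\ne\emptyset).$$

Smets' DRC and GBT correspond to the joint in which the values $F(i)$ are independent.

The **table** of a joint is the matrix $T_F(A,B)=m_X(B\mid A)$. Distinct joints on two consecutive edges correspond to independent random maps $F$ and $G$. Propagation along the two edges gives

$$T_{G\circ F}=T_F\,T_G. \tag{2.1}$$

An **elementary model** is a matrix $tM_f+(1-t)M_g$, where $0\le t\le 1$ and $f,g$ are nondecreasing maps that differ at no more than one point. Examples are the selection of some hypotheses, the merging of adjacent grades, and the misreading of one grade as its neighbor. At most one row is random, so an elementary model has only one joint.

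### 2.3. Total Nonnegativity

A matrix is **totally nonnegative** (TN) if all its minors are nonnegative. Let $\Lambda^kP$ be the matrix of the $k\times k$ minors $\det P[A,B]$. The Cauchy–Binet formula says that $\Lambda^k(PQ)=\Lambda^kP\,\Lambda^kQ$.

We call a joint $F$ for $P$ **determinantal** if $\mathbb E\,\Lambda^kM_F=\Lambda^kP$ for every $k$. With $e_j$ denoting the unit row vectors, this means that

$$\mathbb E\,[e_{F(i_1)}\wedge\dots\wedge e_{F(i_k)}]=p_{i_1}\wedge\dots\wedge p_{i_k}\qquad(i_1<\dots<i_k). \tag{2.2}$$

**LEMMA 1:**

*(a) A joint with independent values is determinantal.*

*(b) A composition of independent determinantal joints is determinantal.*

*(c) If $F$ is determinantal and almost surely nondecreasing, then*

$$\Pr(F(A)=B)=\det P[A,B]\qquad\text{whenever }|A|=|B|. \tag{2.3}$$

*In particular $P$ is TN. Moreover, $P$ determines the law of $F$.*

*Proof.* Part (a) follows from the multilinearity of the determinant in its rows. Part (b) follows from $M_{G\circ F}=M_FM_G$ and Cauchy–Binet.

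For a nondecreasing map $f$, the minor $\det M_f[A,B]$ is 1 if $f(A)=B$ and 0 otherwise. This gives (2.3).

Let $A_f$ consist of the least points of the nonempty fibers of $f$. Equation (2.3) gives the probability that $F$ agrees with $f$ on $A_f$. Every nondecreasing map that agrees with $f$ on $A_f$ is pointwise at least $f$. Descending induction in the pointwise order therefore determines $\Pr(F=f)$. QED

The next lemma uses the following theorem (Cryer [17]; see also [18, Chapter 2]): *every square TN matrix is a finite product of nonnegative bidiagonal matrices, each upper or lower.*

**LEMMA 2:** *Every TN model is a product of elementary models.*

*Proof.* Call a model a *staircase* if each row has at most two nonzero entries and the support of each row ends no later than the support of the next row begins.

A staircase is a product of elementary models. First send $i$ to $2i-1$ in $\{1,\dots,2n\}$. Then, for each $i$ in turn, move $2i-1$ to $2i$ with the required probability. Finally send $2i-1$ and $2i$ to the two ends of the support of row $i$.

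Now pad a TN model $P$ with zero rows or columns to make it square, and factor the result as $B_1\cdots B_L$ with nonnegative bidiagonal factors. Let $h_L$ be the column of ones, and put $h_{t-1}=B_th_t$ and $Z_t=\{i:h_t(i)>0\}$. Then $Z_0=\Theta$ and $h_0=1$ on Θ. The matrices

$$K_t(i,j)=B_t(i,j)\,h_t(j)/h_{t-1}(i),\qquad i\in Z_{t-1},\ j\in Z_t,$$

are staircases. Every path of positive weight through $B_1,\dots,B_L$ stays in the sets $Z_t$, and the factors $h_t$ cancel along it. Hence $K_1\cdots K_L$ is $P$, possibly with extra zero columns. The map $j\mapsto\min(j,N)$ removes these columns. QED

Composing the joints of the elementary factors gives a nondecreasing determinantal joint for any TN model. By Lemma 1 it does not depend on the factorization. We call it the **ordered joint**.

Let $\mathcal T$ be the class of models that are TN or become TN when their columns are reversed. In the second case the ordered joint is the unique nonincreasing determinantal joint. If both cases apply, all $2\times2$ minors vanish. By (2.3), both definitions then give the same random constant map.

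## 3. THE ORDERED GENERALIZED BAYESIAN THEOREM AND THE ORDERED DISJUNCTIVE RULE

A **domain** is a class of models that contains all elementary models and is closed under matrix products. A **rule** on a domain assigns a joint to each of its models. We write $T(P)$ for the table of the joint assigned to $P$.

Consider a chain $\Theta\to Z\to X$ with models $P$ and $Q$. We may sum out $Z$ and apply the rule to $PQ$. We may also apply the rule to each edge and propagate by (2.1). We require the two results to agree.

**REQUIREMENT E (elimination).** For all models $P,Q$ in the domain whose product is defined,

$$T(PQ)=T(P)\,T(Q).$$

**THEOREM 1. THE CHARACTERIZATION.** *The class $\mathcal T$ is a domain. A domain carries a rule satisfying Requirement E if and only if it is contained in $\mathcal T$. The rule is then unique: it assigns to each model its ordered joint.*

Thus no model can be added to $\mathcal T$, whatever joint is proposed for it. In particular, stochastic monotonicity of the rows is not enough. The model with rows $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$ is stochastically monotone, but its $2\times2$ minors have both signs.

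We now give the rule explicitly for TN models. The other models in $\mathcal T$ are handled by reversing $X$. For a nonempty interval $B\subseteq X$, let $l_i$, $c_i$ and $r_i$ be the probabilities, given $i$, that the outcome lies below $B$, in $B$ and above $B$. Put $(l_0,c_0,r_0)=(1,0,0)$ and $(l_{n+1},c_{n+1},r_{n+1})=(0,0,1)$.

**THEOREM 2. THE ORDERED GBT.** *Take the ordered joint of a TN model, and let $B\subseteq X$ be a nonempty interval. The nonempty focal sets of the belief on Θ given $B$ are intervals. For a nonempty $A\subseteq\Theta$ with least element $a$ and greatest element $b$,*

$$q_\Theta(A\mid B)=(1-l_a)(1-r_b)-r_al_b, \tag{3.1}$$

$$m_\Theta([a,b]\mid B)=(l_{a-1}-l_a)(r_{b+1}-r_b)-(r_a-r_{a-1})(l_b-l_{b+1}), \tag{3.2}$$

$$\mathrm{pl}_\Theta(A\mid B)=2\cdot\mathrm{area}\ \mathrm{conv}\big(\{(0,0),(1,0)\}\cup\{(l_i,c_i):i\in A\}\big). \tag{3.3}$$

Each hypothesis is represented by a triangle with base $[0,1]$ and height equal to its likelihood. A disjunction is represented by the convex hull of the triangles. For comparison, Dempster's simplex construction for three outcomes [2] uses their union.

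**THEOREM 3. THE ORDERED DRC.** *Take the ordered joint of a TN model, a nonempty $A\subseteq\Theta$, and any $B\subsetneq X$. Write*

$$X\setminus B=(y_1,y_2]\cup\dots\cup(y_{2h-1},y_{2h}],\qquad 0\le y_1<\dots<y_{2h}\le N,$$

*with integer endpoints. Then*

$$\mathrm{bel}_X(B\mid A)=\mathrm{Pf}\,K, \tag{3.4}$$

*where $K$ is the skew-symmetric matrix with entries $K_{st}=1-\mathrm{pl}_\Theta(A\mid(y_s,y_t])$ for $s<t$.*

The entries of $K$ are given by (3.3). Since $\mathrm{pl}_\Theta(A\mid B)=1-\mathrm{bel}_X(X\setminus B\mid A)$, Theorem 3 also extends the ordered GBT to observations that are not intervals.

## 4. A CONSTRUCTIVE DERIVATION

Consider a chain $\Theta=Z_0\to Z_1\to\dots\to Z_L=X$. The intermediate frames are arbitrary finite sets, and the edges carry arbitrary normalized conditional belief functions. Apply Smets' construction to every edge. This means that each $z\in Z_{t-1}$ independently receives a random nonempty subset of $Z_t$, and the resulting relations are composed.

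We call this a **hidden chain for $P$** if each $i\in\Theta$ induces the probability function $p_i$ on $X$. A hidden chain defines a joint for $P$.

**THEOREM 4. HIDDEN CHAINS.**

*(a) A model has a hidden chain with a nondecreasing joint if and only if it is TN. All such chains give the ordered joint.*

*(b) Let $P$ be TN, let $B$ be a nonempty interval, and let $A$ have least element $a$ and greatest element $b$. Every hidden chain for $P$ satisfies*

$$\prod_{i\in A}c_i\ \le\ q_\Theta(A\mid B)\ \le\ (1-l_a)(1-r_b)-r_al_b. \tag{4.1}$$

*The lower bound is Smets' GBT and the upper bound is the ordered GBT. Each is attained by a hidden chain.*

*Proof.* Select one point from each random subset by a fixed convention. This gives independent maps $f_t:Z_{t-1}\to Z_t$, each with independent values. The final image of each $i$ is almost surely a singleton, so the joint is $F=f_L\circ\dots\circ f_1$. It is determinantal by Lemma 1. Part (a) follows from Lemmas 1 and 2.

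For (b), the case $a=b$ is immediate, so let $a<b$. Let $G(i)$ be 1, 2 or 3 according as $F(i)$ is below, in or above $B$. Then $G$ is determinantal, so

$$\Pr(G(a)=2,G(b)=3)-\Pr(G(a)=3,G(b)=2)=c_ar_b-r_ac_b.$$

Consequently

$$q_\Theta(A\mid B)\le c_a-\Pr(G(a)=2,G(b)=3)\le c_a-c_ar_b+r_ac_b, \tag{4.2}$$

and the last expression equals the upper bound in (4.1). Both inequalities are equalities when $F$ is nondecreasing.

For the lower bound, put $R_L=B$ and $R_{t-1}=f_t^{-1}(R_t)$. Given $R_t$, the points $z$ belong to $R_{t-1}$ independently, with probabilities that increase with $R_t$. Realize these choices by comparing the probabilities with independent uniform variables. Each event $\{i\in R_0\}$ is then decreasing in those variables. Harris's inequality [21] states that decreasing events in independent variables are positively correlated, which gives the bound. The chain with a single edge attains it. QED

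A belief function with larger commonalities is less committed in the commonality ordering of Dubois and Prade [22]. In that ordering, applied before normalization, the ordered GBT is the least committed posterior over all hidden chains. This ordering differs from the plausibility ordering used in [1].

## 5. PROPERTIES OF THE ORDERED GBT

### 5.1. Bayes' Theorem and the Likelihood

The plausibility of the singleton $\{i\}$ is the likelihood $c_i$. Combining the ordered GBT with a prior probability by Dempster's rule therefore gives Bayes' posterior.

The polygon in (3.3) contains each of its triangles and lies in a rectangle of width 1. Hence

$$\max_{i\in A}c_i\ \le\ \mathrm{pl}_\Theta(A\mid B)\ \le\ 2\max_{i\in A}c_i.$$

The plausibility of a composite hypothesis is thus within a factor 2 of its maximum likelihood. It does not change when a hypothesis is split into adjacent identical copies.

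### 5.2. Continuous Parameters

Let Θ now be any linearly ordered set, and let the observation ξ have law $P_\theta$ on $X$. We allow two cases:

1. $X$ is a set of integers and $p_\theta$ is the probability mass function.
2. $X$ is an open real interval and $P_\theta$ has a right-continuous density $p_\theta$ on it.

We call $(P_\theta)$ a **TN family** if every finite set of hypotheses and every partition of $X$ into finitely many intervals give a TN model. This holds whenever all minors of the kernel $p_\theta(x)$ are nonnegative. Examples are the one-parameter exponential families of these two types, expressed in their natural parameter and sufficient statistic, and the logistic and Laplace location families (Karlin [19]).

Define

$$H_x(A)=2\cdot\mathrm{area}\ \mathrm{conv}\big(\{(0,0),(1,0)\}\cup\{(P_\theta(\xi<x),\,p_\theta(x)):\theta\in A\}\big).$$

Whenever $0<H_x(\Theta)<\infty$, put

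$$\mathrm{Pl}(A\mid x)=H_x(A)/H_x(\Theta). \tag{5.1}$$

This is the limit of the finite rule. For finite $A$ and discrete $X$, the quantity $H_x(A)$ is (3.3) with $B=\{x\}$. In the continuous case, take $B=[x,x+\delta)$. Then (3.3) divided by δ tends to $H_x(A)$, because $P_\theta(B)/\delta\to p_\theta(x)$.

The area of a convex hull is the supremum of the areas of the hulls of finite subsets. Hence (5.1) is the limit of $H_x(A\cap\Theta')/H_x(\Theta')$ along the finite subsets $\Theta'$ of Θ, directed by inclusion. The inequalities that define a plausibility function pass to both limits.

By contrast, as $\delta\to0$, Smets' normalized GBT tends to Bayes' posterior for the uniform prior on $\Theta'$. That limit depends on how the points of $\Theta'$ are spaced.

### 5.3. Calibration

A small plausibility for a true hypothesis is a large belief in a false one. The next theorem bounds how often this occurs.

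**THEOREM 5. CALIBRATION.** *For a TN family and any $\theta\in\Theta$, the function $\mathrm{Pl}(\cdot\mid\xi)$ is defined $P_\theta$-almost surely, and the following hold.*

*(a) If $A$ is an initial or final segment of Θ that contains θ, then for $0\le\alpha\le1$,*

$$P_\theta\big(\mathrm{Pl}(A\mid\xi)\le\alpha\big)\le\alpha.$$

*(b) For $0<\alpha\le1/3$,*

$$P_\theta\big(\mathrm{Pl}(A\mid\xi)\le\alpha\text{ for some }A\ni\theta\big)\ \le\ 1-\sqrt{\frac{1-3\alpha}{1+\alpha}}\ =\ 2\alpha+O(\alpha^3). \tag{5.2}$$

*(c) Suppose in addition that $\Theta=X=\mathbb R$ and $p_\theta(x)=f(x-\theta)$, with $f$ continuous and positive. Then*

$$\mathrm{Pl}(\{\theta\}\mid x)=\frac{f(x-\theta)}{2\int f^2},$$

*and the probability in (5.2) is at most α for every $0<\alpha<1/2$.*

Parts (b) and (c) cover hypotheses chosen after the data are seen. At $\alpha=.05$, the bound (5.2) is below $.1003$.

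The factor 2 in (b) is unavoidable. Take the TN model with rows $(1,0,0)$, $(\alpha,1-2\alpha,\alpha)$ and $(0,0,1)$. Compatibility with Bayes' theorem makes the plausibilities of singletons proportional to the likelihood. Either extreme outcome then gives the middle hypothesis plausibility at most α. Under that hypothesis, this happens with probability $2\alpha$.

### 5.4. Independent Observations

Requirement R1 of [1] asks that the belief induced by a sample be the conjunctive combination of the beliefs induced by its members. The ordered GBT, applied to a sufficient statistic, does not satisfy R1 in general. The next theorem shows that this is a necessary cost of calibration.

**THEOREM 6.** *An urn contains $n\ge16$ balls, of which a proportion $\theta\in\{0,1/n,\dots,1\}$ are white. We make $n$ draws with replacement. Suppose each draw induces a belief function whose plausibilities of singletons are proportional to its likelihood, and these belief functions are combined by Dempster's rule. If the number $k$ of white draws lies in $[n/4,3n/4]$, then*

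$$\mathrm{Pl}(\{\theta\})\le C/\sqrt n\quad\text{for every }\theta,$$

*where $C$ is an absolute constant.*

*Proof.* Commonalities multiply under conjunctive combination, and the commonality of a pair is at most that of either member. After rescaling all masses by one constant, we therefore have

$$q(\{a\})=L(a):=a^k(1-a)^{n-k},\qquad q(\{a,b\})\le a^k(1-b)^{n-k}\quad(a\le b).$$

By symmetry assume $k\le n/2$. Put $a_j=(k+j)/n$ for integers $0\le j\le\sqrt n$. These points lie in $[1/4,3/4]$, and $a_0$ maximizes $L$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$\log\frac{L(a_0)}{L(a_j)}\le\frac{n(a_j-a_0)^2}{a_j(1-a_j)}\le\frac{16}3.$$

For $i\le j$ we also have

$$q(\{a_i,a_j\})\le L(a_j)(a_i/a_j)^k\le L(a_0)e^{-(j-i)/3}.$$

Apply the Cauchy–Schwarz inequality to the number of points $a_j$ in a focal set. This gives

$$\mathrm{pl}(\Theta)\ge\frac{\big(\sum_jL(a_j)\big)^2}{\sum_{i,j}q(\{a_i,a_j\})}\ge\frac{\sqrt n\,L(a_0)}{C}.$$

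Dividing $L(\theta)\le L(a_0)$ by $\mathrm{pl}(\Theta)$ proves the claim. QED

Take $n$ even and $\theta=1/2$. With probability tending to one, every such method gives belief at least $1-C/\sqrt n$ to the false statement $\theta\ne1/2$. No such method can satisfy (5.2) for all $n$.

## 6. BELIEF NETWORKS

In a chain of TN models, every intermediate node that carries no evidence can be removed by a matrix product. Any single value of bel or pl between the end nodes then costs $O(nN^2+N^3)$ arithmetic operations, by (3.4) and equation (A.3) of the appendix. Only the $nN$ conditional probabilities need to be stored.

Consider also a tree directed away from its root, with a TN model on each edge and interval observations at some nodes. Inverse images and intersections of intervals are intervals. Every message sent toward the root therefore has $O(N^2)$ focal sets, where $N$ is the largest frame size. By (3.2), the belief at the root can be computed exactly in $O(N^4)$ operations per edge.

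One might hope to replace the linear order by another notion of neighboring values. Let $X$ be the vertex set of a finite connected simple graph. A **confusion** is a model from $X$ to $X$ that moves one vertex to a given neighbor with some probability and fixes all other vertices.

**THEOREM 7. THE NEED FOR A LINEAR ORDER.** *The class of all products of confusions carries a rule satisfying Requirement E if and only if the graph is a path.*

*Proof.* On a path, confusions are elementary models, and Theorem 1 supplies the rule.

Otherwise the graph has a vertex of degree at least three or is a cycle. In both cases there are distinct neighbors $a,c$ of a vertex $b$, adjacent vertices $u,v$, and a product φ of deterministic confusions such that

$$\varphi(a)=\varphi(c)=u,\qquad\varphi(b)=v.$$

In the first case, move $b$ to a third neighbor and then move $a$ and $c$ to $b$. In the second case, move $a$ to $c$ along the arc that avoids $b$.

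Collapse $X$ onto $\{a,c\}$ by moving every other vertex one step toward this set, in decreasing order of distance. Next move $a$ to $b$ with probability $1/2$, move $c$ to $b$ with probability $1/2$, and apply φ. Every row of the resulting model is $(e_u+e_v)/2$. Each confusion has only one joint, so Requirement E gives $m(\{u,v\}\mid X)=1/2$.

The same model is obtained by collapsing $X$ onto $u$ and then moving $u$ to $v$ with probability $1/2$. This gives $m(\{u,v\}\mid X)=0$, a contradiction. QED

## 7. EXAMPLES

**The urn.** Let the hypothesis be the number of white balls among ten, and order the outcomes as black < white. The model is TN. The ordered DRC gives $\mathrm{bel}(\text{white}\mid\{6,7\})=.6$. After one white draw, (3.2) gives mass $1/10$ to each set $\{a,\dots,10\}$, for $a=1,\dots,10$. This is Dempster's solution for a single draw [2], obtained here without postulating an auxiliary variable.

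**A graded diagnosis.** Let a disease have grades 1, 2, 3, and let a test read low, medium or high, with

$$P=\begin{pmatrix}.6&.3&.1\\ .2&.5&.3\\ .1&.3&.6\end{pmatrix}.$$

All minors are positive. Table 1 compares the two theorems. The ordered GBT gives no mass to the set $\{1,3\}$, which would exclude the middle grade while retaining both extremes.

Table 1. Unnormalized masses on Θ after a medium reading.

| | ∅ | {1} | {2} | {3} | {1,2} | {2,3} | {1,3} | {1,2,3} |
|---|---|---|---|---|---|---|---|---|
| Smets' GBT | .245 | .105 | .245 | .105 | .105 | .105 | .045 | .045 |
| Ordered GBT | .45 | .04 | .10 | .01 | .11 | .14 | 0 | .15 |

**A normal mean.** Let $\xi\sim N(\theta,1)$, and write $\phi$ and Φ for the standard normal density and distribution function. Here $H_x(\Theta)=1/\sqrt\pi$, so

$$\mathrm{Pl}(\{\theta\}\mid x)=2^{-1/2}e^{-(x-\theta)^2/2}.$$

The limit of (3.1) gives the normalized commonality of $[a,b]$ as

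$$\sqrt\pi\,\big[\phi(a-x)\Phi(x-b)+\Phi(a-x)\phi(b-x)\big].$$

This is the commonality of a random interval whose endpoints have density

$$\sqrt\pi\,(b-a)\,\phi(a-x)\,\phi(b-x),\qquad a<b.$$

The posterior is therefore not a probability function. Its focal intervals have lengths of the order of the standard error.

## 8. CONCLUSIONS

For probabilistic conditionals on ordered frames, the elimination of unobserved nodes determines the joint belief function on every domain where it can be satisfied. Those domains are exactly the ones whose models are totally nonnegative up to reversal. The resulting GBT answers the urn problem raised in [1], extends to continuous parameters, agrees with Bayes' theorem, and satisfies the frequency bounds of Theorem 5.

The result has limits. Theorem 1 does not classify rules whose input conditionals are general belief functions. Theorem 7 excludes a direct extension to multidimensional grids. Theorem 6 shows that a method compatible with Bayes' theorem cannot keep both Requirement R1 and the calibration obtained here. Finally, if the mechanism linking hypotheses to observations is known, its own joint belief function should be used. The ordered rule is meant for the case where only the conditional probabilities and the orders are known.

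## APPENDIX

**Proof of Theorem 1:**

A composition of independent ordered joints is determinantal. It is also almost surely nondecreasing or almost surely nonincreasing. By Lemma 1, applied after reversing $X$ if necessary, its model lies in $\mathcal T$ and it is the ordered joint of that model. Elementary models are TN by Lemma 1. So $\mathcal T$ is a domain, and by (2.1) the ordered joints satisfy Requirement E on it and on every smaller domain.

Conversely, let a rule satisfy Requirement E on a domain $\mathcal D$. Fix $P\in\mathcal D$, and let $F$ be its assigned joint.

*1. The rule on TN models.* By Lemma 2, $\mathcal D$ contains every TN model. Elementary models have only one joint, so Requirement E forces the table of every TN model to be that of its ordered joint.

For $Q\in\mathcal D$, let $T_k(Q)$ be the block of $T(Q)$ indexed by sets of size $k$. A map cannot increase the size of a set. Together with (2.3), this gives

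$$T_k(QQ')=T_k(Q)T_k(Q'),\qquad T_k(Q)=\Lambda^kQ\ \text{ if $Q$ is TN}. \tag{A.1}$$

Selecting some rows of $P$ is left multiplication by an elementary model. The resulting model is in $\mathcal D$, and its table consists of the corresponding rows of $T(P)$.

*2. Each row of $T_k(P)$ is a multiple of the corresponding row of $\Lambda^kP$.* For $A=\{i_1<\dots<i_k\}$ with $k\le N$, define elements of $\Lambda^k\mathbb R^N$ by

$$\tau_A=\sum_{j_1<\dots<j_k}\Pr\big(F(A)=\{j_1,\dots,j_k\}\big)\,e_{j_1}\wedge\dots\wedge e_{j_k},\qquad \omega_A=p_{i_1}\wedge\dots\wedge p_{i_k}.$$

We claim that $\tau_A$ is a scalar multiple of $\omega_A$. By step 1 we may assume that $P$ has only the rows in $A$.

Let $W$ be their span. It contains a vector with coordinate sum 1, so it has a complement $W'$ consisting of vectors with coordinate sum 0. Let Π be the projection onto $W$ along $W'$, acting on row vectors. Then $P\Pi=P$, and the rows of Π sum to 1. The same holds for

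$$\Pi_\varepsilon=I+\varepsilon(\Pi-I).$$

Choose an $N\times N$ stochastic matrix $S$ with all minors positive, for example by normalizing the rows of the Vandermonde matrix $(2^{ij})$. For small ε, the matrix $\Pi_\varepsilon S$ is again a TN model. Since $P(\Pi_\varepsilon S)=PS$, equation (A.1) gives

$$\tau_A\,\Lambda^k\Pi_\varepsilon\,\Lambda^kS=\tau_A\,\Lambda^kS.$$

The matrix $\Lambda^kS$ is invertible, so $\tau_A\Lambda^k\Pi_\varepsilon=\tau_A$. This is a polynomial identity in ε, and it therefore holds at $\varepsilon=1$. Hence $\tau_A\in\Lambda^kW$. This space is spanned by $\omega_A$, and it is zero if the rows are dependent. The claim follows.

*3. Two hypotheses.* Put $\mu_i=\mathbb EF(i)$. We claim that

$$\mathbb E|F(j)-F(i)|=|\mu_j-\mu_i|. \tag{A.2}$$

Both sides depend only on the table, so we may assume that $P$ has two rows. For $s<t$, put $\delta_{st}=P_{1s}P_{2t}-P_{1t}P_{2s}$. By step 2 there is a scalar γ such that $\Pr(F(\{1,2\})=\{s,t\})=\gamma\delta_{st}$. Hence

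$$\mathbb E|F(2)-F(1)|=\gamma\sum_{s<t}(t-s)\delta_{st}=\gamma(\mu_2-\mu_1).$$

If the rows are equal, this proves (A.2).

Otherwise their distribution functions differ. There is then a nondecreasing map $g:X\to\{1,2\}$ such that $R=PM_g$ has determinant $d\ne0$. By (A.1), $T_2(R)=\gamma d$. The $2\times2$ model $R^2$ has determinant $d^2>0$, so it is TN. Applying (A.1) again gives $\gamma^2d^2=d^2$. Thus $|\gamma|=1$, and (A.2) follows because its left side is nonnegative.

*4. The joint is monotone.* For $i<j<k$, let $V$ be the model with the two rows $(e_i+e_j)/2$ and $(e_j+e_k)/2$. Its independent joint is nondecreasing, so $V$ is TN and this is its ordered joint.

Apply (A.2) to $VP$. Computing its left side by Requirement E, and using (A.2) for $P$, we get

$$\tfrac14\big(|\mu_j-\mu_i|+|\mu_k-\mu_j|+|\mu_k-\mu_i|\big)=\tfrac12|\mu_k-\mu_i|.$$

Hence $\mu_j$ lies between $\mu_i$ and $\mu_k$. This holds for every triple, so the sequence $(\mu_i)$ is monotone.

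If it is nondecreasing, (A.2) gives $\mathbb E|F(j)-F(i)|=\mathbb E(F(j)-F(i))$ for $i<j$. Then $F$ is almost surely nondecreasing. In the other case, $F$ is almost surely nonincreasing.

*5. The joint is determinantal.* Let $\sigma_A$ be the left side of (2.2). We prove $\sigma_A=\omega_A$ by induction on $k=|A|$. This holds for $k=1$, and both sides vanish for $k>N$.

For $2\le k\le N$, step 4 gives $\sigma_A=\pm\tau_A$. By step 2, $\sigma_A=\gamma\omega_A$ for some scalar γ. If $\omega_A=0$, we are done.

Otherwise let ∂ be contraction with the coordinate sum. For vectors $v_1,\dots,v_k$ whose coordinates sum to 1,

$$\partial(v_1\wedge\dots\wedge v_k)=\sum_{s=1}^k(-1)^{s-1}v_1\wedge\dots\wedge\widehat{v_s}\wedge\dots\wedge v_k,$$

where the hat marks an omitted factor. By linearity and the induction hypothesis,

$$\partial\sigma_A=\sum_s(-1)^{s-1}\sigma_{A\setminus\{i_s\}}=\sum_s(-1)^{s-1}\omega_{A\setminus\{i_s\}}=\partial\omega_A.$$

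The rows indexed by $A$ are linearly independent, so the terms $\omega_{A\setminus\{i_s\}}$ are linearly independent. Thus $\partial\omega_A\ne0$, and $\gamma=1$.

Lemma 1(c), applied after reversing $X$ if necessary, now shows that $P\in\mathcal T$ and that $F$ is its ordered joint. QED

**Proof of Theorem 2:**

The inverse image of an interval under a nondecreasing map is an interval or is empty. Equation (3.1) is the case of equality in (4.2), and it reduces to $c_a$ when $a=b$.

Write $q(a,b)$ for the right side of (3.1). It vanishes when $a=0$ or $b=n+1$. Inclusion–exclusion gives

$$m_\Theta([a,b]\mid B)=q(a,b)-q(a-1,b)-q(a,b+1)+q(a-1,b+1),$$

which is (3.2).

Let $A=\{i_1<\dots<i_k\}$. Split the event $F(A)\cap B\neq\emptyset$ according to the first element of $A$ sent into $B$. Applying (2.3) to the three-valued map $G$ of section 4 gives

$$\mathrm{pl}_\Theta(A\mid B)=c_{i_1}+\sum_{s=1}^{k-1}\big(l_{i_s}c_{i_{s+1}}-c_{i_s}l_{i_{s+1}}\big). \tag{A.3}$$

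Put $v_i=(l_i,c_i)$, so that $v_0=(1,0)$ and $v_{n+1}$ is the origin $O$. With $i_0=0$, expression (A.3) is twice the sum of the signed areas of the triangles $Ov_{i_s}v_{i_{s+1}}$, for $0\le s<k$.

The matrix with rows $(l_i,c_i,r_i)$, $1\le i\le n$, is TN by Lemma 1 applied to $G$. Expansion along the added rows shows that it remains TN when rows 0 and $n+1$ are included. Its $2\times2$ minors show that the nonzero vectors $v_i$ have nondecreasing polar angles. The triangles therefore have nonnegative signed areas and disjoint interiors. They lie in the convex hull, so the left side of (3.3) is at most the right side.

For the reverse inequality, we may assume that the hull has positive area. Both $O$ and $v_0$ are among its vertices. Choose $A'\subseteq A$ with one index for each other vertex. The $3\times3$ minors are twice the signed areas of the triangles $v_iv_jv_k$, for $i<j<k$. They are nonnegative, so the order of the indices lists the vertices counterclockwise. For $A'$, expression (A.3) is then exactly twice the area of the hull. Since $\mathrm{pl}_\Theta(A\mid B)\ge\mathrm{pl}_\Theta(A'\mid B)$, equation (3.3) follows. QED

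**Proof of Theorem 3:**

By restricting $F$, we may assume $A=\Theta$. Put $\nu_s=\#\{i:F(i)\le y_s\}$. For $s<t$, the image of $F$ misses $(y_s,y_t]$ exactly when $\nu_s=\nu_t$.

Let $D$ be the matrix with entries $D_{as}=\mathbf 1[\nu_s=a]$, for $0\le a\le n$ and $1\le s\le2h$. Since $F$ is nondecreasing,

$$D_{as}=\mathbf 1[F(a)\le y_s]-\mathbf 1[F(a+1)\le y_s],$$

where $F(0)=-\infty$ and $F(n+1)=+\infty$. Thus $D=U\,\mathrm{diag}(1,M_F)\,U'$ for fixed matrices $U$ and $U'$. By Cauchy–Binet and (2.2), the expectation of each minor of $D$ is the corresponding minor of $\bar D=\mathbb ED$.

Let Σ and Σ′ be the skew-symmetric matrices of orders $n+1$ and $2h$ with all entries above the diagonal equal to 1. Put

$$K(D)=\Sigma'-D^{\mathsf T}\Sigma D.$$

For $s<t$, its entry is $\mathbf 1[\nu_s=\nu_t]$. It is block diagonal, with one block for each run of equal values of $\nu_s$. Its Pfaffian is 1 if all runs have even length and 0 otherwise. All runs have even length exactly when $\nu_{2j-1}=\nu_{2j}$ for every $j$. Hence

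$$\mathrm{Pf}\,K(D)=\mathbf 1[F(\Theta)\subseteq B].$$

This Pfaffian is a fixed linear combination of the minors of $D$, including the empty minor 1. To see this, recall that a Pfaffian is the top coefficient of the $h$th exterior power of the associated two-form, divided by $h!$. Expand that power by the binomial formula. The $j$th power of the two-form of $D^{\mathsf T}\Sigma D$ is the image of a fixed $2j$-form under $\Lambda^{2j}D$, so it is linear in the minors of $D$.

It follows that $\mathbb E\,\mathrm{Pf}\,K(D)=\mathrm{Pf}\,K(\bar D)$. The entries of $K(D)$ are themselves affine in the $2\times2$ minors of $D$. Therefore $K(\bar D)=\mathbb EK(D)=K$, which proves (3.4). QED

**Proof of Theorem 5:**

First take a finite set of hypotheses containing θ and an interval observation $B$. Write $(l,c,r)$ for the row of θ, and assume $c>0$. Let $H_-$ and $H_+$ be the unnormalized plausibilities of $\{\eta\le\theta\}$ and $\{\eta\ge\theta\}$, and let $H$ be that of the whole set. An interval meets both segments exactly when it contains θ, so $H=H_-+H_+-c$.

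For $\eta\ge\theta$, total nonnegativity gives $c\,r_\eta\ge r\,c_\eta$. Equivalently,

$$c_\eta\le\frac{c}{c+r}(1-l_\eta).$$

The hull that defines $H_+$ therefore lies in the triangle with vertices $(0,0)$, $(1,0)$ and $(0,c/(c+r))$. Hence $H_+\le c/(c+r)$. Reversing both frames gives $H_-\le c/(l+c)$.

Now take the limits of section 5.2. Put

$$p=p_\theta(x),\qquad u=P_\theta(\xi\ge x),\qquad u'=P_\theta(\xi\le x).$$

All three are positive for $P_\theta$-almost every $x$. With $H_\pm$ now denoting the values of $H_x$ on the two segments, we obtain

$$p\le H_+\le p/u,\qquad p\le H_-\le p/u',\qquad H_x(\Theta)=H_-+H_+-p. \tag{A.4}$$

In particular, $0<H_x(\Theta)<\infty$.

*(a)* By (A.4),

$$\mathrm{Pl}(\{\eta\le\theta\}\mid x)=\frac{H_-}{H_-+H_+-p}\ge\frac p{H_+}\ge u.$$

Similarly, $\mathrm{Pl}(\{\eta\ge\theta\}\mid x)\ge u'$. Evaluated at $x=\xi$, each of the tail probabilities $u$ and $u'$ is at most α with probability at most α. This proves (a).

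*(b)* The event in (5.2) is the event $\mathrm{Pl}(\{\theta\}\mid\xi)\le\alpha$. By (A.4),

$$\mathrm{Pl}(\{\theta\}\mid x)\ge\Big(\frac1u+\frac1{u'}-1\Big)^{-1}.$$

Let $w=\min(u,u')$. If $w>1/2$, the right side exceeds $1/3$. If $w\le1/2$, then $u+u'\ge1$ shows that it is at least

$$g(w)=\Big(\frac1{w(1-w)}-1\Big)^{-1}.$$

The function $g$ increases from 0 to $1/3$ on $(0,1/2]$. The event therefore implies $w\le w_\alpha$, where $w_\alpha\le1/2$ solves $w_\alpha(1-w_\alpha)=\alpha/(1+\alpha)$. Its probability is at most $2w_\alpha$, which is the bound in (5.2).

*(c)* Let Ψ be the distribution function of $f$, and put $I=f\circ\Psi^{-1}$ on $(0,1)$. The points indexed by Θ in the definition of $H_x$ form the graph of $I$. The nonnegativity of the $3\times3$ minors used in the proof of Theorem 2 passes to the limit $\delta\to0$ and shows that $I$ is concave. Up to a null set, the hull is the region under this graph. Hence

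$$H_x(\Theta)=2\mu,\qquad\text{where }\mu=\int_0^1I=\int f^2.$$

This proves the formula for Pl.

Under $P_\theta$, we have $\mathrm{Pl}(\{\theta\}\mid\xi)=I(W)/(2\mu)$ with $W$ uniform on $(0,1)$. Let Γ be the distribution function of $I(W)$. Since $I$ is concave, the length of the interval $\{I>y\}$ is concave in $y$ on $[0,\sup I)$. Thus Γ is convex there, and $\Gamma(0)=0$.

Put $t=2\alpha\mu<\mu$ and $s=\Gamma(t)$. We must show that $s\le\alpha$, and we may assume $s>0$. A supporting line to Γ at $t$ has slope $\kappa\ge s/t$. Truncate this line to values in $[0,1]$. The result lies below Γ, and it is the distribution function of a uniform variable with mean $t+(\frac12-s)/\kappa$. Therefore

$$\mu=\mathbb EI(W)\le t+\frac{1/2-s}{\kappa}.$$

Since $\mu>t$, we have $s<1/2$. Using $\kappa\ge s/t$, we obtain $\mu\le t/(2s)$, that is, $s\le\alpha$. QED
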